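# A Sharp Factor of Three for Fixed-Time Learning of Saturated Multi-Agent Formations From Attacked Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leader–follower formation is studied for control-affine followers with unknown Lipschitz drift, known input matrices, bounded commands, disturbances, and false-data-injection (FDI) attacks. Bounds on the dynamics and on the adversary are known. The learner is compared with a centralized controller that knows the model. Suppose that recorded data cover the operating region and were attacked at a known fraction $\theta\in[0,1]$ of the adversarial bound. Consider any state constraint, residual radius, and deadline that the known-model controller meets against an adversary $1+2\theta$ times stronger, with some positive robustness margin. A distributed learner then meets the same deadline, and meets the constraint and radius to any tolerance. No controller can lower the factor $1+2\theta$ in general. Without data, and for trajectories that remain in a compact region from which the task is feasible, the factor is one and the total time outside the residual set is bounded. Any prescribed accuracy is reached and kept in fixed time without data if, in addition, the formation is approachable with a known model, the adversary is matched and dominated near it, and a local quadratic control Lyapunov function exists. The critic is a finite table whose size is exponential in the state dimension.

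**Index Terms.** False-data-injection attack, fixed-time practical stability, integral reinforcement learning, multi-agent systems, performance limits.

## I. Introduction

Agents that keep a formation over a network are exposed to attacks on their actuator commands. When the commands are bounded, neither the accuracy nor the convergence time can be chosen freely. The attainable pairs are determined by a zero-sum differential game between the controller and the adversary [3], [4].

When the drift is unknown, integral reinforcement learning (IRL) replaces the model by measurements over short time windows [5]. An actuator attack also enters these measurements, where it can pass for part of the drift. The attacker can therefore mislead the learner first and exploit the error later.

This possibility matters most when the convergence time must be uniformly bounded. Vu and Doan [1, Theorem 3] obtained practical fixed-time formation by IRL under saturation and FDI attacks, and later made the deadline a design parameter [2]. The theorem in [1] assumes that all signals remain in a compact set, that the replay data are exciting, and that each local coordination error obeys closed dynamics. It also assumes a smooth Hamilton–Jacobi–Isaacs (HJI) solution with a neural approximation. Its residual set is not computed and contains terms that persist without any attack. Computable certificates, and their preservation during online learning, are left open in [1, Section VI].

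Related tools come from other areas. For known models, finite games solve every reach-and-stay task that is robustly solvable [6], [7]. Data-driven versions exist for monotone systems [8]. Ho et al. [9] bound the number of mistakes of an online controller in discrete time, given a robust control oracle and a consistent-model selector. Such a bound does not limit the time of the last mistake. Limits caused by tampering with stored data are studied in [10], [11].

This paper asks how much actuator authority a fixed-time guarantee costs when the drift must be learned under attack. A minimum-time critic is computed from replayed windows and compared with the best known-model strategy. The construction borrows control with a guide from [3], finite fixed-point games from [6], [7], Lipschitz set-membership bounds from [12], optimism from [13], and switching through a finite list from [14]. The number three arises from a triangle inequality, as it does in minimum-distance estimation [15].

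Four contributions are made.

- *First*, with covering data, the learner attains every radius and deadline that is robustly feasible against an adversary enlarged by $1+2\theta$. Confinement to the operating region is proved, and the certificate is computed from data and preserved online.
- *Second*, the factor $1+2\theta$ is shown to be the smallest possible.
- *Third*, under the compactness hypothesis of [1] and robust feasibility against the true adversary, the total violation time is bounded without excitation.
- *Fourth*, under a local matching and stabilizability condition, this becomes fixed-time convergence to any prescribed accuracy whenever a known-model controller can approach the formation in uniform time.

None of these results needs closed local error dynamics, a smooth HJI solution, or a neural approximation hypothesis.

**Notation:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, and $\mathbb B$ the closed unit ball. Sums of sets are Minkowski sums, and $s_+=\max\{s,0\}$. The least number of sets of diameter at most $s$ that cover $A$ is $\operatorname{cov}(A,s)$.

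## II. Preliminaries and Problem Formulation

### A. Preliminaries

There are $N$ followers. Follower $i$ hears follower $j$ when $a_{ij}>0$, and hears the leader when $b_{i0}>0$. Let $\mathbf H$ be the graph Laplacian plus $\operatorname{diag}(b_{i0})$.

**Assumption 1 (Graph connectivity).** A directed path leads from the leader to every follower. Hence $\mathbf H$ is nonsingular.

**Definition 1 (Input constraint).** The command of follower $i$ must lie in $\mathbb U_i=\{u\in\mathbb R^m:|u_\ell|<\bar u_{i\ell}\text{ for all }\ell\}$. The closure of this set is $\bar{\mathbb U}_i$.

### B. Problem Formulation

As in [1], the agents have states in $\mathbb R^n$ and obey

$$\dot x_0=f_0(x_0),\qquad \dot x_i=f_i(x_i)+g_i(x_i)(u_{ci}+u_{ai})+d_i(x_i)\omega_i .$$

Here $u_{ci}$ is the command, $u_{ai}$ the attack, and $\omega_i$ the disturbance. The formation error is $e_i=x_i-x_0-h_i$, with a Lipschitz offset $h_i(t)$. The pair $(x_0,h_i)$ stays in a known compact set $X_i$.

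Fix a follower and drop its index where possible. Put $z=\operatorname{col}(x_i,x_0,h_i)$, $u=u_{ci}$, and $w=\operatorname{col}(\omega_i,u_{ai},\dot h_i)$. Then

$$\dot z=F(z)+G(z)u+D(z)w,\qquad e=Cz,\qquad z\in\mathcal X:=\mathbb R^n\times X_i, \tag{1}$$

where $F=\operatorname{col}(f_i,f_0,0)$, $G=\operatorname{col}(g_i,0,0)$, $Dw=\operatorname{col}(d_i\omega_i+g_iu_{ai},0,\dot h_i)$, and $C=[I,-I,-I]$. Note that $\|C\|<2$.

The signal $w$ is measurable and takes values in a known compact convex set $W=-W$. It may be persistent and may react to the controller.

**Assumption 2 (Regularity).** The maps $G$ and $D$ are known, and $F$ is unknown. There are known $L,M\ge1$ such that $F(\cdot)$, $G(\cdot)u$, and $D(\cdot)w$ are $L$-Lipschitz and bounded by $M$, for all $u\in\bar{\mathbb U}$ and $w\in3W$.

Locally Lipschitz maps have such bounds after a cutoff outside the compact region of interest. Throughout, *fixed time* means a bound that is uniform over the initial states in such a region and over all adversarial signals.

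## III. Secure Saturation-Aware Bellman–Isaacs Formulation

### A. The Known-Model Game

For $\mu\ge0$ and a compact convex $W'$ with $W\subset W'\subset3W$, consider

$$\dot y=F(y)+G(y)u+D(y)w+p,\qquad u\in\bar{\mathbb U},\quad w\in W',\quad |p|\le\mu. \tag{2}$$

A *strategy* maps measurable signals $(w,p)$ to measurable signals $u$ nonanticipatively [4]. That is, inputs that agree almost everywhere on $[0,t]$ give outputs that agree almost everywhere on $[0,t]$.

**Definition 2 (Feasible specification).** Let $Z$ be compact and $\rho,T\ge0$. The specification $(Z,\rho,T)$ is *$(W',\mu)$-feasible from $y_0$* if some strategy for (2), with $y(0)=y_0$, guarantees

$$y(t)\in Z,\qquad\text{and}\qquad |Cy(t)|\le\rho\ \text{ if }t\ge T,$$

at every $t$ for which $y([0,t])\subset\mathcal X+\mu\mathbb B$.

**Remark 1.** A strategy may use the true model and the current attack. It may also simulate all the other followers, so centralized controllers are included. Thus $(W,0)$-feasibility is necessary for any controller to meet a specification. Feasibility with one margin $\mu$ implies feasibility with every smaller margin. Appendix A derives feasibility from the HJI inequality used in [1].

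### B. Integral Window Residual

Fix $\mu\in(0,1]$ and set

$$\varepsilon=\frac\mu7,\qquad \tau=\frac{\varepsilon}{25LM},\qquad \delta=\frac{\varepsilon\tau}{4},\qquad r=\frac{\varepsilon}{2L}. \tag{3}$$

In particular, $\delta\le M\tau$ and $20M\tau\le\mu$. Choose a finite $U\subset\mathbb U$ such that each $u\in\bar{\mathbb U}$ has an approximation $u'\in U$ with $\sup_z|G(z)(u-u')|\le\varepsilon$. The follower applies a constant $u_k\in U$ on $[k\tau,(k+1)\tau)$, so the input constraint always holds.

The leader state is relayed along a spanning tree. Each follower copies its parent's latest value once per period $\delta/(2M(N+1))$, starting $N+1$ periods before $t=0$. Since $|\dot x_0|\le M$, every copy has error at most $\delta/2$.

The follower rounds its resulting estimate of $z(k\tau)$ to a lattice of covering radius $\delta/2$. This gives a point $q_k$ with $|q_k-z(k\tau)|\le\delta$. It belongs to the set $\Lambda$ of lattice points within $\delta$ of $\mathcal X$.

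A *window* is a piece of trajectory of length $\tau$ with constant command $u$ and measured endpoints $q,q^+$. It is stored as the pair $(q,b)$, with residual

$$b=\frac{q^+-q}{\tau}-G(q)u .$$

The residual of the $k$th online window is $b_k$.

**Lemma 1 (Window residual).** Let $w$ take values in a compact convex set $W_b\subset W$ during a window $(q,b)$. Then $|z(t)-q|\le4M\tau$ on the window, and

$$b\in F(q)+D(q)W_b+\varepsilon\mathbb B, \tag{4}$$

$$b\in F(q')+D(q')W_b+2\varepsilon\mathbb B\quad\text{whenever }|q'-q|\le r. \tag{5}$$

*Proof.* The first claim follows from $|\dot z|\le3M$ and $\delta\le M\tau$. The mean $\bar w$ of $w$ lies in $W_b$. Integrating (1) gives

$$|b-F(q)-D(q)\bar w|\le 2\delta/\tau+12LM\tau\le\varepsilon .$$

Replacing $q$ by $q'$ adds at most $2Lr=\varepsilon$. ∎

### C. Critic Update

Given $Z$ and $\rho$, define the finite sets

$$\mathcal Q=\{q\in\Lambda:\operatorname{dist}(q,Z)\le6M\tau\},\qquad \mathcal T=\{q\in\mathcal Q:|Cq|\le\rho+12M\tau\}.$$

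Suppose that each $q\in\mathcal Q$ is assigned a set $Y(q)$ of possible residuals. Put

$$\operatorname{Next}(q,u)=\{q'\in\Lambda:(q'-q)/\tau-G(q)u\in Y(q)\},$$

$$\operatorname{Pre}(A)=\{q\in\mathcal Q:\operatorname{Next}(q,u)\subset A\text{ for some }u\in U\}.$$

Let $S_0$ be the largest subset of $\mathcal T$ with $S_0\subset\operatorname{Pre}(S_0)$. It is found by iterating $A\mapsto A\cap\operatorname{Pre}(A)$ from $\mathcal T$. Let $S_{j+1}=S_j\cup\operatorname{Pre}(S_j)$. Both iterations stop within $|\mathcal Q|$ sweeps.

The *critic* is $V(q)=\tau\min\{j:q\in S_j\}$, with $\min\varnothing=\infty$. On $\mathcal Q\setminus S_0$ it solves the Bellman–Isaacs equation

$$V(q)=\tau+\min_{u\in U}\ \max_{q'\in\operatorname{Next}(q,u)}V(q'),$$

where an empty maximum is zero. When $V(q)<\infty$, the *policy* selects $u\in U$ such that

$$V(q')\le(V(q)-\tau)_+\quad\text{for all }q'\in\operatorname{Next}(q,u). \tag{6}$$

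Call a stored window *near* $q$ if its initial point is within $r$ of $q$. Two choices of $Y$ are used, and the critic is recomputed whenever the stack of stored windows changes.

*Certified critic $V^+$.* The initial stack is recorded while $w$ lies in a known compact convex set $W_0=-W_0\subset W$. It *covers* $\mathcal Q$ if every $q\in\mathcal Q$ has an initial window near it. Any online windows may be added. Put $W_b=W_0$ for initial windows and $W_b=W$ for online ones, and let

$$Y^+(q)=\bigcap_{\text{windows near }q}\big(b+D(q)(W+W_b)+3\varepsilon\mathbb B\big).$$

An empty intersection is the whole space.

*Optimistic critic $V^-$.* The stack starts empty, and

$$Y^-(q)=\bigcup_{\text{windows near }q}(b+\varepsilon\mathbb B).$$

Window $k$ is stored exactly when $b_k\notin Y^-(q_k)$. This critic plays only against behavior that it has already seen.

One result uses the following local condition. Appendix B verifies it for second-order followers and for underactuated followers with a stabilizable linearization.

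**Assumption 3 (Local matching and stabilizability).** Constants $a,c,m_0>0$, $\kappa\ge1$, and $0<\bar\rho\le\min\{1,m_0/c\}$ are known. There is an unknown symmetric $P$ with $I\le P\le\kappa I$ such that the following holds. For all $z\in\mathcal X$ with $|e|\le\bar\rho$ and all $w\in W$, one can write $C(F(z)+D(z)w)=\varphi+gv$, where $g=g_i(x_i)$ and

$$|v_\ell|\le\bar u_\ell-m_0,\qquad|\varphi|\le c|e|,\qquad e^\top P\varphi\le-a|e|^2+c|e|\,|g^\top Pe|. \tag{7}$$

Let $\bar g=\sup\|g_i\|$. Choose $P_1,\dots,P_J$ in $\{P=P^\top:I\le P\le\kappa I\}$ so that every member of this set is within $a/(2c(1+\bar g))$ of one of them. For a desired accuracy $\eta>0$, put

$$s_j=\tfrac12\min\{\eta,\bar\rho\}\,(3\sqrt\kappa)^{\,j-J},\qquad j=0,\dots,J .$$

*Reach-and-hold learner.* Given a compact $\Omega$ and a time $T$, run the optimistic policy with $Z=\Omega+4MT\mathbb B$ and with $S_0$ replaced by $\{q\in\mathcal Q:|Cq|\le s_0\}$. At the first step with $|Cq_k|\le s_0$, leave that policy for good and enter stage 1. In stage $j$, apply

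$$u_k\in\arg\min_{u\in U}\ (P_jCq_k)^\top CG(q_k)u. \tag{8}$$

Stage $j+1$ begins at the first later step with $|Cq_k|>s_j$.

## IV. Stability Analysis

The critics are compared with the known-model game first, and the closed loop is treated afterwards. A *play* is a sequence $q_0,u_0,\dots,q_k$ with $q_j\in\mathcal Q$ and $q_{j+1}\in\operatorname{Next}(q_j,u_j)$ for all $j<k$.

In a play the controller moves before the adversary, whereas a strategy sees the current attack. The next lemma bridges this gap by feeding the strategy the attack of the previous step.

**Lemma 2 (Delayed guide).** Suppose that

$$Y(q)\subset F(q)+D(q)W'+5\varepsilon\mathbb B\quad\text{for all }q\in\mathcal Q. \tag{9}$$

Fix a strategy for (2), a point $y_0$, and $q_0\in\Lambda$ with $|q_0-y_0|\le\delta$. There is a rule that chooses each $u_j\in U$ from the play so far and has the following property. For every play $q_0,\dots,q_k$ obeying the rule, the strategy generates a trajectory $y$ from $y_0$ with

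$$|y(t)-q_j|\le6M\tau\qquad\text{for }t\in[j\tau,(j+1)\tau],\ 0\le j\le k. \tag{10}$$

*Proof.* By (9), each move can be written as

$$q_{j+1}=q_j+\tau\big(F(q_j)+G(q_j)u_j+D(q_j)w_j+p_j\big),\qquad w_j\in W',\quad |p_j|\le5\varepsilon .$$

Fix one such representation for each move. In particular, $|q_{j+1}-q_j|\le4M\tau$. Put $q_{-1}=q_0$ and $w_{-1}=0$.

Suppose that $y$ has been built on $[0,k\tau]$, and define $\pi_k$ by

$$q_k-y(k\tau)=\tau\big(D(q_{k-1})w_{k-1}+\pi_k\big).$$

We show by induction that $|\pi_k|\le\mu$. This holds for $k=0$ because $\delta/\tau\le\mu$.

Given $|\pi_k|\le\mu$, feed the strategy the constant pair $(w_{k-1},\pi_k)$ on $[k\tau,(k+1)\tau]$. This determines $u(\cdot)$ and $y(\cdot)$ on that interval. Let $u_k\in U$ approximate the mean of $u(\cdot)$. Since $|q_k-y(k\tau)|\le2M\tau$ and $|\dot y|\le4M$, on that interval

$$|y(t)-q_k|\le6M\tau,\qquad|y(t)-q_{k-1}|\le10M\tau .$$

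If the play continues, subtracting the increments of $q$ and $y$ gives

$$\pi_{k+1}=p_k+\frac1\tau\int_{k\tau}^{(k+1)\tau}\!\Big[F(q_k)-F(y)+G(q_k)u_k-G(y)u+\big(D(q_{k-1})-D(y)\big)w_{k-1}\Big]dt .$$

Hence $|\pi_{k+1}|\le5\varepsilon+\varepsilon+(6+6+10)LM\tau\le7\varepsilon=\mu$. ∎

For a compact $\Omega\subset\mathcal X$, define

$$K=\operatorname{cov}(\Omega+\delta\mathbb B,r)\cdot\sup_q\operatorname{cov}\big(D(q)W+2\varepsilon\mathbb B,\varepsilon\big). \tag{11}$$

This number depends only on known quantities, and $K=O(\mu^{-3n-\dim W})$ as $\mu\to0$.

**Theorem 1 (Critic bounds).** Let Assumptions 1 and 2 hold, and let $q_0\in\Lambda$ satisfy $|q_0-y_0|\le\delta$.

(i) If the initial stack covers $\mathcal Q$ and $(Z,\rho,T)$ is $(W+2W_0,\mu)$-feasible from $y_0$, then $V^+(q_0)\le T$.

(ii) If $(Z,\rho,T)$ is $(W,\mu)$-feasible from $y_0$, then $V^-(q_0)\le T$ for every stack.

(iii) While $z$ remains in $\Omega$, the optimistic rule stores at most $K$ windows.

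*Proof.* In case (i), apply (5) to an initial window near $q$. This gives

$$Y^+(q)\subset F(q)+D(q)(W+2W_0)+5\varepsilon\mathbb B .$$

In case (ii), (5) gives $Y^-(q)\subset F(q)+D(q)W+3\varepsilon\mathbb B$. So (9) holds in both cases, and Lemma 2 applies to the strategy of Definition 2.

Let $A_k$ be the set of positions reached at step $k$ by plays obeying the resulting rule, and put $n_T=\lfloor T/\tau\rfloor$. All positions lie in $\Lambda$, so by (10) the guide stays within $\delta+6M\tau\le\mu$ of $\mathcal X$. It therefore stays in $Z$, and $A_k\subset\mathcal Q$. Consequently $A_k\subset\operatorname{Pre}(A_{k+1})$.

For $k\ge n_T$ we have $(k+1)\tau>T$, and (10) at time $(k+1)\tau$ gives $A_k\subset\mathcal T$. Thus $A=\bigcup_{k\ge n_T}A_k$ satisfies $A\subset\mathcal T\cap\operatorname{Pre}(A)$, so $A\subset S_0$. Backward induction gives $A_{n_T-j}\subset S_j$. Hence $V(q_0)\le n_T\tau\le T$.

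For (iii), take one set of the first cover in (11) and a point $q^*$ in it. By (5), all stored windows starting in this set have residuals in $F(q^*)+D(q^*)W+2\varepsilon\mathbb B$. Any two of these residuals are more than $\varepsilon$ apart, since otherwise the later window would not have been stored. Their number is therefore at most the second factor in (11). ∎

The main result follows. It holds for all followers simultaneously, each with its own specification.

**Theorem 2 (Learned formation dynamics).** Let Assumptions 1 and 2 hold and let $\mu\in(0,1]$. The following statements hold for every adversarial signal with values in $W$.

**(a) Covering data.** Suppose that the initial stack covers $\mathcal Q$ and that $(Z,\rho,T)$ is $(W+2W_0,\mu)$-feasible from $z(0)$. Under the certified policy,

$$z(t)\in Z+\mu\mathbb B\ \text{ for all }t\ge0,\qquad |e(t)|\le\rho+\mu\ \text{ for all }t\ge V^+(q_0), \tag{12}$$

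and $V^+(q_0)\le T$. Moreover, (12) holds whenever the computed number $V^+(q_0)$ is finite, with no coverage or feasibility hypothesis.

**(b) No data.** Suppose that $(Z,\rho,T)$ is $(W,\mu)$-feasible from every point of a compact $\Omega\subset\mathcal X$, and that the trajectory under the optimistic policy remains in $\Omega$. Then $|e(t)|\le\rho+\mu$ outside a union of at most $K+1$ intervals, each of length at most $T$.

**(c) No data, prescribed accuracy.** Let Assumption 3 hold and fix $\eta>0$. Suppose that, from every point of a compact $\Omega\subset\mathcal X$, some strategy for (2) with $W'=W$ and $p=0$ always achieves $|Cy(t)|\le s_0/2$ at some $t\le T$. Choose

$$\mu\le\min\Big\{\frac{s_0}{6}\exp(-3LT),\ \frac{as_0^2}{\kappa M}\Big\}. \tag{13}$$

If the reach-and-hold learner remains in $\Omega$ until stage 1 begins, then

$$|e(t)|\le\eta\qquad\text{for all }t\ge(K+1)T .$$

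*Proof of (a).* For each stored window near $q_k$, (5) and the symmetry of $W_b$ give $F(q_k)\in b+D(q_k)W_b+2\varepsilon\mathbb B$. Combining this with (4) for the current window yields $b_k\in Y^+(q_k)$. So the true transition always satisfies $q_{k+1}\in\operatorname{Next}(q_k,u_k)$.

Adding windows shrinks $Y^+$, enlarges every $S_j$, and cannot increase $V^+$. By (6), the current critic value at $q_k$ is therefore at most $(V^+(q_0)-k\tau)_+$. Thus $q_k\in\mathcal Q$ for all $k$, and $q_k\in\mathcal T$ once $k\tau\ge V^+(q_0)$.

By Lemma 1, the first fact gives $\operatorname{dist}(z(t),Z)\le10M\tau$, and the second gives $|e(t)|\le\rho+20M\tau$. This proves (12). Theorem 1(i) gives $V^+(q_0)\le T$.

*Proof of (b).* Split the steps into epochs, ending an epoch at each step whose window is stored. By Theorem 1(iii), there are at most $K+1$ epochs. Within an epoch the critic is fixed, and every transition except a final, stored one belongs to $\operatorname{Next}$.

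At the first step $k_0$ of an epoch, Theorem 1(ii) with $y_0=z(k_0\tau)$ gives $V^-(q_{k_0})\le n_T\tau$. By (6), $q_k\in\mathcal T$ at every step $k\ge k_0+n_T$ of that epoch. During such steps $|e(t)|\le\rho+\mu$, as in (a). The remaining steps of the epoch last at most $T$.

*Proof of (c).* The proof has three steps.

*Step 1: reaching.* Let $y_0\in\Omega$ and let $q_0\in\Lambda$ be within $\delta$ of it. Apply Lemma 2 with $Y^-$ and the given strategy, which ignores $p$. For $n_T$ steps every play stays within $\delta+4MT$ of $\Omega$, and hence in $\mathcal Q$.

Consider a play with $n_T$ moves. Its guide $y$ is defined on $[0,T]$. Let $\bar y$ solve (2) from $y_0$ with the same $u$ and $w$ but with $p=0$. Grönwall's inequality gives $|y-\bar y|\le\mu\exp(3LT)$ on $[0,T]$. At some $t\le T$ we have $|C\bar y(t)|\le s_0/2$. For $k=\lfloor t/\tau\rfloor$, (10) and (13) give

$$|Cq_k|\le s_0/2+2\mu\exp(3LT)+12M\tau\le s_0 .$$

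Let $A_k$ now consist of the step-$k$ positions of plays that have avoided $S_0$ through step $k$. Then $A_{n_T}=\varnothing$ and $A_k\subset\operatorname{Pre}(A_{k+1}\cup S_0)$. Backward induction gives $V^-(q_0)\le n_T\tau$ for every stack. As in (b), each of at most $K+1$ epochs has at most $n_T$ steps outside $S_0$. So stage 1 begins by time $(K+1)T$.

*Step 2: one listed matrix is valid.* Let $P_j$ be the listed matrix nearest to $P$. By (7) and the mesh of the list,

$$e^\top P_j\varphi\le-\tfrac a2|e|^2+c|e|\,|g^\top P_je| .$$

Put $u^\circ_\ell=-\bar u_\ell\operatorname{sgn}(g^\top P_je)_\ell$. For $|e|\le\bar\rho$,

$$e^\top P_j\big(\varphi+g(u^\circ+v)\big)\le-\tfrac a2|e|^2+(c|e|-m_0)|g^\top P_je|\le-\tfrac a2|e|^2 .$$

Write $\psi(z,u)=(P_jCz)^\top CG(z)u$. For $|Cz|\le1$, $|z-q_k|\le4M\tau$, and $u\in\bar{\mathbb U}$,

$$|\psi(z,u)-\psi(q_k,u)|\le16\kappa M^2\tau+8\kappa LM\tau\le\kappa M\varepsilon .$$

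Replacing $u^\circ$ by its approximation in $U$ changes $\psi(z,\cdot)$ by at most $2\kappa\varepsilon$. Hence (8) gives $\psi(z,u_k)\le\psi(z,u^\circ)+4\kappa M\varepsilon$. In this stage, for almost every $t$ with $|e|\le\bar\rho$,

$$\tfrac12\tfrac{d}{dt}\,e^\top P_je\le-\tfrac a2|e|^2+\kappa M\mu\le-\tfrac a2|e|^2+as_0^2 . \tag{14}$$

*Step 3: holding.* By Lemma 1, $|Cq_k|\le s_j$ implies $|e(t)|\le s_j+8M\tau\le2s_j$ on $[k\tau,(k+1)\tau]$. By induction, each stage $j\le J$ therefore starts with $|e|\le2s_{j-1}$ and $|Cq_k|\le2s_{j-1}+2\delta\le s_j$. While it lasts, $|e|\le2s_j\le\min\{\eta,\bar\rho\}$.

Suppose that the stage $j$ of Step 2 is reached. It starts with $e^\top P_je\le4\kappa s_{j-1}^2$. Above this level $|e|^2\ge4s_0^2$, so (14) is negative. The level is thus never exceeded, and $|Cq_k|\le2\sqrt\kappa\,s_{j-1}+2\delta\le s_j$ at all later steps. This stage never ends. Hence the list is never exhausted, and $|e|\le\eta$ from the start of stage 1 onward. ∎

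**Corollary 1 (Learnability equals reachability).** Let Assumptions 1–3 hold, and let a compact $\Omega\subset\mathcal X$ be forward invariant under all inputs in $\bar{\mathbb U}\times W$. The following are equivalent.

1. For every $\eta>0$, known-model strategies bring $|e|$ to at most $\eta$ against $W$, within a time that is uniform over $\Omega$.
2. For every $\eta>0$, the reach-and-hold learner, with suitable $T$ and $\mu$ and no prior data, achieves and keeps $|e|\le\eta$ in fixed time from $\Omega$.

*Proof.* Theorem 2(c) gives one direction. For the other, the learner itself defines a strategy. ∎

**Remark 2 (Relation to earlier results).** Part (a) removes the boundedness hypothesis of [1] and gives the computable certificate asked for there. The certificate remains valid under every online update. If $W_0=\theta W$, the comparison adversary is $(1+2\theta)W$. For $\theta=0$, the hypothesis differs from the necessary condition of Remark 1 only by the margin $\mu$.

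Parts (b) and (c) keep the boundedness hypothesis and remove excitation. Part (b) is a finite-mistake guarantee in the sense of [9], with a count that is polynomial in $1/\mu$ for the whole Lipschitz class.

## V. Worst-Case Examples

### A. Setup

The examples have one follower, a leader at rest at the origin, and zero offset. The dynamics are cut off outside a large box. In Definition 2, the perturbations of the leader and offset add at most $2\mu$ to $|Cy|$.

A *controller* is now any causal, possibly randomized, law that respects the input bound. It may measure the state exactly and know the family of plants, but it does not know which member it controls. The adversarial signals below are open-loop and have compact support, so they belong to the class $L_2\cap L_\infty$ of [1].

### B. Results

**Theorem 3 (Limits of learning).**

**(a) The factor $1+2\theta$ is sharp.** Let $0<\theta\le1$, $1\le\lambda<1+2\theta$, and $E>0$. There are two planar plants with a scalar FDI attack in $W=[-1,1]$ and a common compact invariant set $\Omega$. For some $Z$, $T$, and $\mu>0$, the specification $(Z,2,T)$ is $(\lambda W,\mu)$-feasible from all of $\Omega$ for both plants.

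Let a controller first run any finite set of experiments, and then start at the origin. For every $t_0\ge0$, one of the plants and some attack give $|e(t)|>E$ at some $t\ge t_0$ with probability at least $1/2$. This attack lies in $\theta W$ during the experiments.

**(b) Data are needed for a uniform deadline in general.** For every $E>0$ there are two plants in $\mathbb R^3$ for which radius $14$ is $(3W,1)$-feasible from a compact invariant set with a common deadline, and from the origin with $T=0$. For every controller that starts at the origin without data, and every $t_0\ge0$, one of the plants and some disturbance give $|e(t)|>E$ at some $t\ge t_0$ with probability at least $1/2$.

**(c) The exponent must grow with the dimension.** Let $n\ge3$ and let $\mu>0$ be small. There is a family of attack-free plants in $\mathbb R^n$, with $L$ and $M$ independent of $\mu$, for which radius $1/4$ is $(\{0\},\mu)$-feasible from a fixed invariant box with $T=O(\log(1/\mu))$. For every controller without data, some member and initial state give $|e|\ge1$ throughout $[0,c_n\mu^{2-n}]$ with probability at least $1/2$. Here $c_n>0$ depends only on $n$.

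*Proof of (a).* Choose $\bar u\in(\lambda,1+2\theta)$. Put $\gamma=\bar u-1-\theta\in(-\theta,\theta)$ and $\beta=(\theta-\gamma_+)/4$. For $\sigma=\pm1$ and $R>0$, consider

$$\dot x_1=-x_1+\sigma\theta+u+u_a,\qquad \dot x_2=-x_2+R\big(\big||x_1|-\theta\big|-\beta\big)_+ .$$

The box $\Omega=[-5,5]\times[0,5R]$ is invariant, and $|\dot x_1|\le10$ on it.

Take $\mu=\beta/2$ and the strategy $u=-u_a$, which is allowed because $\lambda<\bar u$. After a uniform time, $|x_1-\sigma\theta|\le\beta$ and the forcing of $x_2$ vanishes. After a further uniform time, $|x_2|\le2\mu$. Then $|Cy|\le\theta+\beta+4\mu\le2$. These trajectories are uniformly bounded, which proves feasibility.

Now let the attacker use $u_a=-\sigma\theta$ in all experiments and on $[0,t_0)$. Both plants then obey $\dot x_1=-x_1+u$, so the law of $x_1(t_0)$ does not depend on $\sigma$. Choose $\sigma$ such that $\sigma x_1(t_0)\le0$ with probability at least $1/2$, and work on this event.

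Let $u_a=\sigma$ on $[t_0,t_0+\ln(6/\beta)]$ and $u_a=0$ afterwards. On this interval $\xi=-\sigma x_1$ satisfies

$$\dot\xi\le-\xi+\gamma,\qquad 0\le\xi(t_0)\le5 .$$

At the end of the interval, $\xi\le\gamma+\beta\le\theta-3\beta$. At the first time $t_1\ge t_0$ with $\xi\le\theta-3\beta$, we have $\xi\ge0$, and so $|x_1(t_1)|\le\theta-3\beta$.

Hence $|x_1|\le\theta-2\beta$ on $[t_1,t_1+\beta/10]$. Since $x_2\ge0$,

$$x_2(t_1+\beta/10)\ge R\beta\big(1-\exp(-\beta/10)\big).$$

This exceeds $E$ for a large $R$ that depends neither on $t_0$ nor on the controller.

*Proof of (b).* Let $\bar u=9$, $|\omega|\le1$, and

$$\dot x_1=-x_1+\omega,\qquad\dot x_2=-x_2+u,\qquad\dot x_3=-x_3+R\,(x_1-\tfrac12)_+(1-\sigma x_2)_+ .$$

The box $[-1,1]\times[-9,9]\times[0,5R]$ is invariant.

Use $u=9\sigma$ against $|\omega|\le3$ and $|p|\le1$. Then $|x_1|\le4$ and $|x_2|\le10$. From the box, $\sigma x_2\ge1$ for $t\ge1$, so $|x_3|\le2$ after a uniform time. From the origin, $\sigma x_2\ge8(1-\exp(-t))\ge2x_1$, so the product term is always zero and $|x_3|\le1$. Both feasibility claims follow.

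Against a controller, let $\omega=1$ on $[t_0,t_0+1]$ and $\omega=0$ elsewhere. The two plants behave identically until $t_1=t_0+\ln2$. For some $\sigma$, the event $\sigma x_2(t_1)\le0$ has probability at least $1/2$.

On this event $\sigma x_2\le1/2$ during $[t_1,t_1+1/36]$, because $|\dot x_2|\le18$. The forcing of $x_3$ there is at least $\frac R4(1-\exp(t_1-t))$. So $x_3(t_1+1/36)$ is at least an absolute positive constant times $R$. Choose $R$ large.

*Proof of (c).* Let $(x,\xi)\in\mathbb R^{n-1}\times\mathbb R$ and $\bar u_\ell=2$. For $\zeta\in[1/2,1]^{n-1}$, consider

$$\dot x=-x+u,\qquad\dot\xi=-\min\{\xi,|1-\xi|\}-(4\mu-|x-\zeta|)_+ .$$

The box $[-2,2]^{n-1}\times[-1,1]$ is invariant.

Under perturbations of size $\mu$, the input $u=\zeta$ gives $|x-\zeta|\le2\mu$ after time $O(\log(1/\mu))$, while $-1\le\xi\le1+\mu$. From then on $\dot\xi\le-\min\{\xi,|1-\xi|\}-\mu$, so $\xi\le1/4$ after a further time $O(\log(1/\mu))$. Now apply $u=0$. The bound $\xi\le1/4$ persists, and $x$ and $\xi$ decay exponentially to size $O(\mu)$. This proves feasibility.

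Run a given controller from $(0,1)$ on the plant with the last term deleted. Then $\xi\equiv1$, and $x$ has speed at most $4\sqrt n$. The run on plant $\zeta$ is identical until $x$ comes within $4\mu$ of $\zeta$.

The $4\mu$-neighborhood of the path up to time $t$ has volume $O(\mu^{n-1}+t\mu^{n-2})$. For $t=c_n\mu^{2-n}$, with $c_n$ and $\mu$ small, this is at most half the volume of the cube. By Fubini's theorem, some $\zeta$ is missed with probability at least $1/2$. ∎

## VI. Discussion and Limitations

Theorems 2 and 3 separate two guarantees. A bound on the total violation time needs only an arbitrarily small margin. A bound on the time of the last violation needs, in the worst case, enough authority to withstand $W+2W_0$. Attacked data leave an uncertainty $W_0$ about the observed drift, and the observed drift may itself be displaced by $W_0$. Under Assumption 3, the holding rule works without identifying the matched drift, and Theorem 2(c) avoids this price.

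Several restrictions remain:

- The critic differs from that of [1]. It minimizes time and does not optimize the integral cost used there.
- The design needs the bounds $L$, $M$, and $W$, fast sampling, and a trusted relay of the leader state.
- Coverage can require $O(\mu^{-3n})$ windows and is more demanding than a rank condition on a few basis functions.
- Convergence is to a prescribed neighborhood and is not exact.
- The bounds (11) and Theorem 3(c) both have exponents that grow with the dimension, but the exponents do not match.
- The factor $1+2\theta$ is sharp over the class, and particular plants may need less.
- No numerical experiments are reported.

## VII. Conclusion

With covering data attacked at level $\theta$, a distributed learner attains every constraint, radius, and deadline that is robustly feasible against an adversary $1+2\theta$ times stronger, up to an arbitrarily small tolerance in the constraint and radius. No smaller factor suffices in general. Without data, trajectories that remain in a compact feasible region have bounded total violation time. Under local matching and stabilizability, such trajectories reach any prescribed accuracy in fixed time whenever a known-model controller can approach the formation in uniform time.

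## Appendix A: Feasibility From an HJI Inequality

**Proposition 1.** Let the offsets be constant, let $X_j=X_0\times\{h_j\}$, and put $\chi=(\mathbf H\otimes I)\operatorname{col}(e_1,\dots,e_N)$. For each $j$, let $V_j(\chi_j)$ be continuous, positive definite, and $C^1$ away from zero. Let $0<c_j<\bar c_j$, with $\{V_j\le\bar c_j\}$ compact. Let $\mathcal C$ be the set of configurations with $x_0\in X_0$ and $V_j\le\bar c_j$ for all $j$.

Suppose that continuous feedback laws within the input bounds give $\dot V_j\le-\nu<0$ on $\mathcal C\cap\{V_j\ge c_j\}$, for all $j$ and all $w_l\in W_l'$. Then, for small $\mu>0$ and some compact $Z$, follower $i$ has a $(W_i',\mu)$-feasible specification from every configuration in $\mathcal C$, with

$$T=\frac2\nu\max_j(\bar c_j-c_j),\qquad\rho=\max\{|e_i|:V_j(\chi_j)\le c_j\text{ for all }j\}.$$

*Proof.* The set $\mathcal C$ is compact because $\mathbf H$ is nonsingular. By uniform continuity, $\dot V_j\le-\nu/2$ persists near $\mathcal C\cap\{V_j\ge c_j\}$ when $\mu$ is small and the feedback is sampled fast enough. While the leader and offset stay within $\mu$ of $X_i$, no $V_j$ can therefore exceed $\bar c_j$. Each $V_j$ is at most $c_j$ from time $T$ onward. The sampled feedback, with the other followers simulated without perturbations, is a strategy for follower $i$. ∎

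In the proof of [1, Theorem 3], the ideal policies satisfy $\dot V_j^*\le-Q_{jj}(\chi_j)+\bar d_j$, where $\bar d_j$ is quadratic in the adversarial bounds. For $W'=\lambda W$, Proposition 1 then allows any $c_j$ above the maximum of $V_j^*$ on $\{Q_{jj}\le\lambda^2\bar d_j\}$, provided that the sublevel sets fit in the operating region. Theorem 2(a) thus recovers the residual set of the ideal HJI policy at level $\lambda=1+2\theta$ to any tolerance, with no approximation or leakage term.

## Appendix B: Two Classes Satisfying Assumption 3

*Second-order agents.* Let $e=\operatorname{col}(e_p,e_v)$ with $\dot e_p=e_v$ and $\dot e_v=B(x_i)(u+v)$. Suppose that, near the formation, $B^{-1}$ is bounded and $|v_\ell|\le\bar u_\ell-m_0$. The leader may move. Take

$$\varphi=\operatorname{col}(e_v,0),\qquad P=3\begin{bmatrix}2I&I\\I&I\end{bmatrix},\qquad s=e_p+e_v .$$

Then $I\le P\le8I$, $g^\top Pe=3B^\top s$, and

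$$e^\top P\varphi=3(|s|^2-|e_p|^2)\le-|e|^2+6|s|^2 .$$

Since $|s|\le\sqrt2|e|$ and $3|s|\le\|B^{-1}\|\,|g^\top Pe|$, (7) follows.

*Underactuated agents.* Let the reference $x^*=x_0+h_i$ be constant, with $X_i$ a single point. Let $f_i$ and $g_i$ be $C^1$, let $d_i=g_i\tilde d_i$, and let $f_i(x^*)+g_i(x^*)v_0=0$. Suppose that $v=u_{ai}+\tilde d_i\omega_i-v_0$ satisfies $|v_\ell|\le\bar u_\ell-m_0$ near $x^*$. Then $\varphi=f_i+g_iv_0=Ae+o(|e|)$ for some matrix $A$.

Put $B=g_i(x^*)$ and suppose that $(A,B)$ is stabilizable. Choose $K_0$, $P\ge I$, and $a>0$ with $e^\top P(A+BK_0)e\le-2a|e|^2$. Then

$$e^\top P\varphi\le-2a|e|^2+\|K_0\|\,|e|\,|g^\top Pe|+o(|e|^2),$$

which gives (7) for small $\bar\rho$. The learner needs only the constants in Assumption 3, and not $A$, $v_0$, or $P$.
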